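# A Short Convergence Proof for the Distributed Conjugate Gradient Method via Direction Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short convergence analysis of DC-Grad, the distributed conjugate gradient method of Shorinwa and Schwager. Its two convergence theorems are false as stated, as two-agent examples show, so we prove corrected versions. We compare each agent's conjugate direction with a multiple of its own gradient. Agreement and convergence of the objective value then follow from one scalar recursion and one Lyapunov inequality, with uncoordinated, time-varying, non-diminishing step-sizes. The correction adds a step-size bound and a condition on the conjugate update parameters. That condition holds on every run for which the original agreement theorem is true, and it holds automatically for the clipped Fletcher–Reeves and Polak–Ribière schemes.

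## I. Introduction

In distributed estimation, learning and control, a network of agents must often minimize a sum of private objective functions while exchanging messages only with neighbors. Shorinwa and Schwager [1] proposed DC-Grad for this task. Each agent forms a conjugate direction from its own gradients and moves along a running estimate of the network average of these directions.

The main result of [1] has two parts. Its Theorem 1 asserts that the agents agree asymptotically on their iterates, conjugate directions and tracking variables, that the iterates converge, and that the mean direction and mean gradient vanish. Its Theorem 2 asserts that the objective value tends to the optimum.

**These statements cannot be proved as printed.** The local directions generally do not agree, and unequal conjugate update parameters can lead the network to a non-optimal point (Section VII). The proof in [1, Appendix B] requires a coefficient $a_1$ to be negative. Under the conditions needed for the preceding bounds, $a_1$ is positive.

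We therefore add two hypotheses: an explicit step-size bound, and a condition that the update parameters settle at a common value. We obtain the following.

- Every displayed limit in the two theorems of [1] holds, except agreement of the local directions. That limit holds exactly when the local objectives share a minimizer.
- The parameter condition excludes no run that satisfies the conclusion of [1, Theorem 1].
- The iterates converge if the minimizer is unique. Without uniqueness they can fail to converge, but for sufficiently small step-sizes they converge under constant parameters and under both clipped schemes.

Some step-size bound is unavoidable, but we do not claim that ours is sharp. Appendices A–C contain the whole proof of agreement and optimality. Appendix D is needed only for convergence of the iterates when minimizers are not unique, for which [1] gives no argument.

## II. Related Work

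With zero update parameters, DC-Grad is adapt-then-combine gradient tracking, which Xu et al. [2] and Nedić et al. [3] analyzed with uncoordinated step-sizes. The argument in [1] applies a summation lemma from [2] to relate four cumulative error sequences. We instead add a squared error to the objective value. Potentials of this kind are standard; see, for example, [4], [5].

With a common constant parameter, DC-Grad is closely related to momentum tracking [6]. Analyses of such methods have measured the difference between an agent's momentum and its local gradient [7], [8]. Our residual adapts that device to parameters that vary with the agent and the iteration. The reweighting caused by unequal parameters resembles objective inconsistency in federated optimization [9].

The closest work on DC-Grad itself is by Wang, Wu and Zhang [4]. They pointed out that the proof in [1] needs the local directions to approach their mean, which generally fails. They also observed that local Polak–Ribière parameters vanish as the iterates stall, and they proved convergence of a different algorithm. Our parameter condition quantifies this observation, in the spirit of Property (∗) of Gilbert and Nocedal [10]. We know of no earlier corrected theorem for DC-Grad.

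## III. Notation and Preliminaries

For $P,Q\in\mathbb R^{N\times n}$, we use the normalized inner product $\langle P,Q\rangle=\frac1N\operatorname{trace}(P^{\mathsf T}Q)$ and its norm. We identify $v\in\mathbb R^n$ with the matrix $\mathbf 1v^{\mathsf T}$, whose norm is the Euclidean norm of $v$. The mean of $P$ is $\bar P=\frac1N\mathbf 1\mathbf 1^{\mathsf T}P$, and $\tilde P=P-\bar P$. Superscripts on iterates are time indices, and $\Delta P^k=P^{k+1}-P^k$.

**Assumption 1.** The mixing matrix satisfies $W\mathbf 1=W^{\mathsf T}\mathbf 1=\mathbf 1$, and $M=W-\frac1N\mathbf 1\mathbf 1^{\mathsf T}$ has spectral norm $\lambda<1$.

The decomposition $WP=\bar P+M\tilde P$ is orthogonal, so

$$\overline{WP}=\bar P,\qquad \widetilde{WP}=MP=M\tilde P,\qquad \|WP\|\le\|P\|.\tag{1}$$

A function is *$\ell$-smooth* if its gradient is $\ell$-Lipschitz, and *coercive* if it tends to $+\infty$ as $\|x\|\to\infty$. We quote only two textbook facts [11, Theorem 2.1.5]. Every convex $\ell$-smooth $\phi$ on $\mathbb R^n$ satisfies

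$$0\le\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\le\tfrac\ell2\|y-x\|^2,\tag{2}$$

$$\|\nabla\phi(y)-\nabla\phi(x)\|^2\le\ell\,\langle\nabla\phi(y)-\nabla\phi(x),y-x\rangle.\tag{3}$$

## IV. Problem Formulation and the Centralized Conjugate Gradient Method

The $N$ agents seek to solve

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=\frac1N\sum_{i=1}^Nf_i(x),\tag{4}$$

where only agent $i$ knows $f_i$. We keep the hypotheses of [1] on the objectives.

**Assumption 2.** Each $f_i$ is convex, coercive and $L$-smooth.

In particular, $f$ attains its minimum $f^\star$.

The centralized method moves along $s^{k+1}=-g^{k+1}+\beta^ks^k$, where $g^k$ is the current gradient. The Fletcher–Reeves and Polak–Ribière parameters are

$$\beta^k_{FR}=\frac{\|g^{k+1}\|^2}{\|g^k\|^2},\qquad \beta^k_{PR}=\frac{\langle\Delta g^k,g^{k+1}\rangle}{\|g^k\|^2}.\tag{5}$$

## V. Distributed Conjugate Gradient Method

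Agent $i$ holds an iterate $x_i^k$, its gradient $g_i^k=\nabla f_i(x_i^k)$, a direction $s_i^k$ and a tracking variable $z_i^k$. From now on, $x^k,g^k,s^k,z^k$ are the matrices with these rows. Let $A_k=\operatorname{diag}(\alpha_i^k)$ and $B_k=\operatorname{diag}(\beta_i^k)$ contain the step-sizes and update parameters. Starting from any $x^0$, with $z^0=s^0=-g^0$, DC-Grad [1] computes

$$\begin{aligned}x^{k+1}&=W(x^k+A_kz^k),\\ s^{k+1}&=-g^{k+1}+B_ks^k,\\ z^{k+1}&=W(z^k+s^{k+1}-s^k).\end{aligned}\tag{6}$$

**Assumption 3.** There are constants $\alpha>0$, $r\ge1$ and $\beta\in[0,1)$ such that, for all $i$ and $k$,

$$0\le\alpha_i^k\le\alpha,\qquad \bar\alpha^k:=\frac1N\sum_i\alpha_i^k\ge\frac\alpha r,\qquad|\beta_i^k|\le\beta.$$

Moreover,

$$\alpha L\le\frac{(1-\lambda)^2(1-\beta)^3}{450}.\tag{7}$$

The proof in [1] also uses a finite ratio $r$, and it imposes a condition that forces $\sup|\beta_i^k|<1/2$. The bound (7) is our addition. Some bound is necessary, since (6) includes gradient descent as the case $N=1$, $B_k=0$.

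**Assumption 4.** There are $b_1,\dots,b_N\in[-\beta,\beta]$ and non-negative $\epsilon_k\to0$ such that, for all $i$ and $k$,

$$|\beta_i^k-b_i|\,\|g_i^k\|\le2\|\Delta g_i^k\|+\epsilon_k.\tag{8}$$

We call the parameters *balanced* if (8) holds with $b_1=\dots=b_N$, and in that case we use these equal values.

**Remark 1 (Necessity).** Theorem 1 of [1] concludes that $\tilde s^k\to0$ and $\bar s^k\to0$. On any run where this is true, $g^{k+1}=B_ks^k-s^{k+1}\to0$. The parameters are then balanced, with $b_i=0$ and $\epsilon_k=\max_i\|g_i^k\|$.

**Remark 2 (Standard schemes).** Constant parameters satisfy (8) with $\epsilon_k=0$. The following local versions of (5) are balanced, also with $\epsilon_k=0$. When $g_i^k=0$, any value in $[-\beta,\beta]$ may be used.

- *Fletcher–Reeves clipped to $[0,\beta]$, with $b_i=\beta$.* Put $t=\|g_i^{k+1}\|/\|g_i^k\|$. If $t\ge1$, then $\beta_i^k=\beta$. Otherwise, $0\le\beta-\beta_i^k\le1-t^2\le2(1-t)$, and $(1-t)\|g_i^k\|\le\|\Delta g_i^k\|$.
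- *Polak–Ribière clipped to $[0,\beta]$ or $[-\beta,\beta]$, with $b_i=0$.* Put $t=\|\Delta g_i^k\|/\|g_i^k\|$. Then $|\beta_i^k|\le\min\{1,t(1+t)\}\le2t$.

## VI. Convergence Analysis

Assumptions 1–4 hold throughout this section and the Appendix. Write $u^k=A_kz^k$. Averaging (6) and using $z^0=s^0$ gives

$$\bar x^{k+1}=\bar x^k+\bar u^k,\qquad\bar z^k=\bar s^k.\tag{9}$$

If agent $i$ stood still and used the parameter $b_i$, its direction would tend to $-g_i/(1-b_i)$. This suggests the reweighted objectives

$$F_i=\frac{f_i}{1-b_i},\qquad F=\frac1N\sum_iF_i,\qquad F^\star=\min F.$$

They are convex, coercive and $\ell$-smooth, with $\ell=L/(1-\beta)$. For balanced parameters, $F$ is a positive multiple of $f$.

Let $h^k$ have rows $\nabla F_i(x_i^k)$, and let $p^k=\nabla F(\bar x^k)$. We define the *direction residual* $q^k=s^k+h^k$. With $\mu=1-\lambda$, $\nu=1-\beta$ and $\sigma=\mu\nu/3$, we collect all errors in one number:

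$$E_k=\|\tilde z^k\|+\frac3\nu\|q^k\|+\frac{52\ell}{\mu\nu}\|\tilde x^k\|.\tag{10}$$

**Lemma 1.** *For every $k$,*

$$\|z^k+p^k\|\le E_k,\tag{11}$$

$$E_{k+1}\le(1-\sigma)E_k+\frac{22\ell}\sigma\|u^k\|+\frac{4\epsilon_k}{\nu^2}.\tag{12}$$

*Proof.* See Appendix A. ∎

Thus the agents follow $-\nabla F$ up to an error that contracts. Combining this with a descent inequality gives the main theorem.

**Theorem 1 (Agreement).** *As $k\to\infty$:*

1. *The quantities $\tilde x^k$, $\tilde z^k$, $q^k$, $\bar z^k$, $\bar s^k$ and $\overline{A_kz^k}$ tend to zero. The iterates are bounded, $F(\bar x^k)\to F^\star$, and every cluster point of $\bar x^k$ minimizes $F$.*
2. *If the parameters are balanced, then $\bar g^k\to0$ and $\overline{B_ks^k}\to0$.*
3. *The limit $\tilde s^k\to0$ holds if and only if $f_1,\dots,f_N$ have a common minimizer.*

*Proof.* See Appendix B. ∎

**Theorem 2 (Convergence of the Objective Value).** *If the parameters are balanced, then*

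$$\lim_{k\to\infty}\frac1N\sum_if_i(x_i^k)=\lim_{k\to\infty}f(\bar x^k)=f^\star.$$

*Proof.* See Appendix C. ∎

If $F$ has a unique minimizer, Theorem 1 already shows that every $x_i^k$ converges to it. The next theorem removes uniqueness for all the schemes in Remark 2.

**Theorem 3 (Convergence of the Iterates).** *There is $\gamma>0$, depending only on $N,\lambda,\beta,r$, with the following property. If $\epsilon_k\equiv0$ and $\alpha L\le\gamma$, then all $x_i^k$ converge to one minimizer of $F$. For balanced parameters, this point solves (4).*

*Proof.* See Appendix D. ∎

## VII. Examples

In each example, $N=2$, $n=1$, $W=\frac12\mathbf 1\mathbf 1^{\mathsf T}$, and both agents use a constant step-size $\alpha>0$. Hence $x_1^k=x_2^k=\bar x^k$ for $k\ge1$, and $\Delta\bar x^k=\alpha\bar s^k$. All the numbered assumptions of [1] hold.

### A. The Local Directions Need Not Agree

Let $f_1(x)=\frac12(x-1)^2$ and $f_2(x)=\frac12(x+1)^2$. As in Remark 1, the conclusion of [1, Theorem 1] would give $g^k\to0$. But $g_2^k-g_1^k=2$ for $k\ge1$. That theorem therefore fails for every step-size and every bounded choice of parameters.

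### B. Unequal Parameters Change the Solution

Keep these objectives, and take $\beta_1^k=1/3$ and $\beta_2^k=1/4$. The side condition $\beta_{\max}(1+r_\beta)<1$ in the proof of [1] holds, with left-hand side $5/7$.

Suppose that $f(\bar x^k)\to f^\star$. Then $\bar x^k\to0$, so $(g_1^k,g_2^k)\to(-1,1)$ and $(s_1^k,s_2^k)\to(3/2,-4/3)$. It follows that $\Delta\bar x^k\to\alpha/12\ne0$, a contradiction.

Thus [1, Theorem 2] fails for every $\alpha>0$ and every initial point. Under (7), our Theorem 1 shows that the iterates converge to $1/17$, whereas the optimum is $0$.

### C. Slowly Settling Parameters Can Prevent Convergence of the Iterates

Let $H$ be the Huber function with $H'(t)=\max\{-1,\min\{1,t\}\}$. Take $f_1(x)=H(x+2)$ and $f_2(x)=H(x-2)$, whose gradients on $[-1,1]$ are $1$ and $-1$. Let $x^0=0$, $\alpha\le1$, and

$$\beta_1^k=\frac15,\qquad\beta_2^k=\frac15+\frac{\eta_k}{s_2^k},\qquad\eta_k=\frac{\sin\sqrt{k+1}-\sin\sqrt k}{20}.$$

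While the iterates remain in $[-1,1]$, we have $\bar s^{k+1}=\bar s^k/5+\eta_k/2$. Since $|\eta_k|\le1/20$, induction gives $s_2^k\ge1$, $|\bar s^k|\le1/32$, and

$$\bar x^k=\frac\alpha{32}\sin\sqrt k-\frac{5\alpha}4\bar s^k\in[-1,1].$$

The parameters are balanced, with $\epsilon_k=|\eta_k|\to0$. However, $\bar s^k\to0$, so $\bar x^k$ has no limit. Theorem 3 therefore cannot allow arbitrary $\epsilon_k\to0$.

## VIII. Conclusion

The local directions of DC-Grad approach multiples of the local gradients, and in general they do not approach each other. Measuring this residual gives a short convergence proof and identifies the objective being minimized as $\sum_if_i/(1-b_i)$. For the clipped Fletcher–Reeves and Polak–Ribière schemes, its minimizers are those of the intended problem. The largest admissible step-size and the unclipped schemes are not addressed here.

## Appendix

### A. Proof of Lemma 1

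By (9), $z^k+p^k=\tilde z^k+\bar q^k+(p^k-\bar h^k)$. Smoothness gives $\|p^k-\bar h^k\|\le\ell\|\tilde x^k\|$, which proves (11).

Let $B=\operatorname{diag}(b_i)$. Substituting $g^{k+1}=(I-B)h^{k+1}$ and $s^k=q^k-h^k$ into (6) yields

$$q^{k+1}=B_kq^k+B\Delta h^k-(B_k-B)h^k.$$

Dividing (8) by $1-b_i\ge\nu$ bounds the last term row by row. Hence

$$\|q^{k+1}\|\le\beta\|q^k\|+3\|\Delta h^k\|+\epsilon_k/\nu.\tag{13}$$

By (1), $\tilde z^{k+1}=M(\tilde z^k+q^{k+1}-q^k-\Delta h^k)$, so

$$\|\tilde z^{k+1}\|\le\lambda\|\tilde z^k\|+2\|q^k\|+4\|\Delta h^k\|+\epsilon_k/\nu.\tag{14}$$

Likewise, $\tilde x^{k+1}=M(\tilde x^k+u^k)$ and $\Delta x^k=(W-I)\tilde x^k+Wu^k$, so

$$\|\tilde x^{k+1}\|\le\lambda\|\tilde x^k\|+\|u^k\|,\qquad\|\Delta h^k\|\le\ell\,(2\|\tilde x^k\|+\|u^k\|).\tag{15}$$

Add the three recursions with the weights in (10). The coefficient of $\|\Delta h^k\|$ is $4+9/\nu\le13/\nu$, and the second bound in (15) gives

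$$E_{k+1}\le E_k-\mu\|\tilde z^k\|-\|q^k\|-\frac{26\ell}\nu\|\tilde x^k\|+\frac{65\ell}{\mu\nu}\|u^k\|+\frac{4\epsilon_k}{\nu^2}.$$

The subtracted terms are the fractions $\mu$, $\nu/3$ and $\mu/2$ of the corresponding terms of $E_k$. Each fraction is at least $\sigma$, and $65/(\mu\nu)\le22/\sigma$. This proves (12). ∎

### B. Proof of Theorem 1

*Descent.* By polarization, (11) and $0\le\alpha_i^k\le\alpha$,

$$2\langle p^k,\bar u^k\rangle=\frac1N\sum_i\alpha_i^k\left(\|z_i^k+p^k\|^2-\|p^k\|^2-\|z_i^k\|^2\right)\le\alpha E_k^2-\frac\alpha r\|p^k\|^2-\frac1\alpha\|u^k\|^2.$$

Hence (2) and (9) give

$$F(\bar x^{k+1})\le F(\bar x^k)+\frac\alpha2E_k^2-\frac\alpha{2r}\|p^k\|^2-\frac{1-\alpha\ell}{2\alpha}\|u^k\|^2.\tag{16}$$

Convexity of the square gives $((1-\sigma)a+d)^2\le(1-\sigma)a^2+d^2/\sigma$. Applied to (12), this yields

$$E_{k+1}^2\le(1-\sigma)E_k^2+\frac{968\ell^2}{\sigma^3}\|u^k\|^2+\frac{32\epsilon_k^2}{\sigma\nu^4}.\tag{17}$$

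Define

$$V_k=F(\bar x^k)-F^\star+\frac\alpha\sigma E_k^2,$$

and add $\alpha/\sigma$ times (17) to (16). The coefficient of $\|u^k\|^2$ is

$$-\frac1{2\alpha}\left(1-\alpha\ell-\frac{1936(\alpha\ell)^2}{\sigma^4}\right).$$

It is negative, because (7) says that $\alpha\ell\le\sigma^2/50$. With $c=32\alpha/(\sigma^2\nu^4)$, we obtain

$$V_{k+1}\le V_k-\frac\alpha2E_k^2-\frac\alpha{2r}\|p^k\|^2+c\,\epsilon_k^2.\tag{18}$$

*Convergence of $V_k$.* Fix a minimizer $y$ of $F$. By coercivity, there is $R>0$ such that $F\ge F^\star+1$ on the sphere of radius $R$ about $y$. Convexity gives $F(x)-F^\star\le\|\nabla F(x)\|\,\|x-y\|$ everywhere, and $F(x)-F^\star\ge\|x-y\|/R$ outside that sphere. Therefore

$$\min\{1,F(x)-F^\star\}\le R\|\nabla F(x)\|\quad\text{for all }x.$$

It follows that $\min\{1,V_k\}^2\le2R^2\|p^k\|^2+2\alpha E_k^2/\sigma$. By (18), there is $\kappa>0$ such that

$$V_{k+1}\le V_k-\kappa\min\{1,V_k\}^2+c\,\epsilon_k^2.\tag{19}$$

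Fix $\delta\in(0,1)$. For all large $k$, we have $c\epsilon_k^2\le\min\{\delta,\kappa\delta^2/2\}$. From then on, $V_k$ decreases by at least $\kappa\delta^2/2$ whenever $V_k\ge\delta$, while $V_k<\delta$ implies $V_{k+1}<2\delta$. So $V_k$ eventually stays below $2\delta$. Thus $V_k\to0$.

*Part 1.* We now have $E_k\to0$ and $F(\bar x^k)\to F^\star$. In particular, $\tilde x^k,\tilde z^k,q^k\to0$. By coercivity the iterates are bounded, and by continuity every cluster point of $\bar x^k$ minimizes $F$. Hence $p^k\to0$, and (11) gives $z^k\to0$. Consequently, $\bar s^k=\bar z^k\to0$ and $\overline{A_kz^k}\to0$.

*Part 2.* If every $b_i$ equals $b$, then $\bar g^k=(1-b)(\bar q^k-\bar s^k)\to0$. Thus $\overline{B_ks^k}=\bar s^{k+1}+\bar g^{k+1}\to0$.

*Part 3.* Since $\bar s^k\to0$ and $q^k\to0$, the limit $\tilde s^k\to0$ is equivalent to $h^k\to0$. If $h^k\to0$, any cluster point of $\bar x^k$ minimizes every $f_i$. Conversely, if a common minimizer exists, every minimizer of $F$ minimizes every $F_i$. Then zero is the only cluster point of the bounded sequence $h^k$. ∎

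### C. Proof of Theorem 2

For balanced parameters, $f$ is a positive multiple of $F$, so Theorem 1 gives $f(\bar x^k)\to f^\star$. The iterates are bounded, $\tilde x^k\to0$, and each $f_i$ is uniformly continuous on bounded sets. Hence $f_i(x_i^k)-f_i(\bar x^k)\to0$ for each $i$. ∎

### D. Proof of Theorem 3

Put $e^k=z^k+\bar h^k=\tilde z^k+\bar q^k$, so that

$$\Delta\bar x^k=-\bar\alpha^k\bar h^k+\overline{A_ke^k}.\tag{20}$$

We show that $\sum_k\|e^k\|<\infty$, and then apply the classical quasi-Fejér argument (see [12]).

*A weighted bound.* With $\epsilon_k=0$, (19) gives $1/V_{k+1}\ge1/V_k+\kappa$ for large $k$, unless $V_k$ reaches zero and stays there. So $V_k=O(1/k)$. Summation by parts in (18) then gives $\sum_k\sqrt{k+1}\,(E_k^2+\|p^k\|^2)<\infty$. By (10), (11), (15) and $\|\bar h^k-p^k\|\le E_k$,

$$\sum_k\sqrt{k+1}\left(\|\tilde x^k\|^2+\|z^k\|^2+\|\bar h^k\|^2+\|\Delta h^k\|^2\right)<\infty.\tag{21}$$

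For $T\ge1$, let $w_k=\min\{k+1,T\}^{3/4}$ and $[P]=\left(\sum_kw_k^2\|P^k\|^2\right)^{1/2}$. By (21), $[\Delta h]$ is finite. Below, $C$ denotes constants depending only on $N,\lambda,\beta,r$, and $K$ denotes constants independent of $T$. Call a sequence $P$ *controlled* if $[P]\le C[\Delta h]+K$ for all $T$.

Sums, means and forward shifts of controlled sequences are controlled. Also, suppose that $\|P^{k+1}\|\le\theta\|P^k\|+\|Q^k\|$ with $\theta\in\{\lambda,\beta\}$. Unrolling this recursion and using $w_{k+j+1}\le(j+2)w_k$ gives

$$[P]\le\left(\|P^0\|+[Q]\right)\sum_{j\ge0}(j+2)\theta^j.$$

So $P$ is controlled whenever $Q$ is. By (13) and (14), the sequences $q$, $\tilde z$ and $e$ are controlled.

*Displacement over $m$ steps.* Define $a^k\in\mathbb R^N$ by $a^0=0$ and $a^{k+1}=M(a^k+A_k\mathbf 1/\alpha)$. Then $|a_i^k|\le\sqrt N/\mu$. The matrices $v^k=\tilde x^k/\alpha+a^k(\bar h^k)^{\mathsf T}$ satisfy

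$$v^{k+1}=M(v^k+A_ke^k/\alpha)+a^{k+1}(\Delta\bar h^k)^{\mathsf T},$$

so $v$ is controlled.

Let $m_0=\lceil r(1+2\sqrt N/\mu)\rceil$ and $m\in\{m_0,m_0+1\}$. Expand $x_i^{k+m}-x_i^k$ using (20) and $\tilde x_i^k=\alpha(v_i^k-a_i^k\bar h^k)$. For $0\le j\le m$, replacing $\bar h^{k+j}$ by $(\bar h^k+\bar h^{k+m})/2$ introduces only a bounded combination of forward shifts of $\Delta\bar h$. Hence

$$\frac{x_i^{k+m}-x_i^k}\alpha=-t_i^k\,\frac{\bar h^k+\bar h^{k+m}}2+\rho_i^k,\qquad t_i^k=a_i^{k+m}-a_i^k+\sum_{j=0}^{m-1}\frac{\bar\alpha^{k+j}}\alpha,$$

where $\rho$ is controlled. Our choice of $m_0$ ensures that $1\le t_i^k\le2m$.

*Summability.* Let $d^k=h^{k+m}-h^k$. Apply (3) to $F_i$ at $x_i^k$ and $x_i^{k+m}$, divide by $\alpha\ell t_i^k$, and average over $i$:

$$\frac{\|d^k\|^2}{2m\alpha\ell}\le\frac12\left(\|\bar h^k\|^2-\|\bar h^{k+m}\|^2\right)+\|d^k\|\,\|\rho^k\|.$$

Multiply by $w_k^2$ and sum over $k$. With $w_j=0$ for $j<0$, we have $0\le w_k^2-w_{k-m}^2\le\frac32m\sqrt{k+1}$. By (21), the first term on the right therefore sums to at most $K$. Thus $[d]^2\le2m\alpha\ell\,(K+[d][\rho])$, which implies

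$$[d]\le C\alpha\ell\,[\Delta h]+K.$$

Since $\Delta h^k=(h^{k+m_0+1}-h^k)-(h^{k+1+m_0}-h^{k+1})$, the two choices of $m$ together give

$$[\Delta h]\le C\alpha\ell\,[\Delta h]+K.$$

With this last constant $C$, set $\gamma=\nu/(2C)$. If $\alpha L\le\gamma$, then $[\Delta h]$, and hence $[e]$, is bounded independently of $T$. Letting $T\to\infty$ gives $\sum_k(k+1)^{3/2}\|e^k\|^2<\infty$. By Cauchy–Schwarz, $\sum_k\|e^k\|<\infty$.

*Convergence.* Let $y$ be a cluster point of $\bar x^k$; it minimizes $F$ by Theorem 1. Apply (2) to $F_i$ at $x_i^k$, using the lower bound for $F_i(y)$ and the upper bound for $F_i(\bar x^k)$. Subtracting and averaging gives

$$\langle\bar h^k,\bar x^k-y\rangle\ge F(\bar x^k)-F^\star-\tfrac\ell2\|\tilde x^k\|^2\ge-\tfrac\ell2\|\tilde x^k\|^2.$$

By (20),

$$\|\bar x^{k+1}-y\|^2\le\|\bar x^k-y\|^2+\alpha\ell\|\tilde x^k\|^2+2\alpha\|e^k\|\,\|\bar x^k-y\|+\alpha^2\|z^k\|^2.$$

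The iterates are bounded, so the last three terms are summable. Hence $\|\bar x^k-y\|$ converges, and its limit is zero because $y$ is a cluster point. Since $\tilde x^k\to0$, every $x_i^k$ converges to $y$. ∎

## References

[1] O. Shorinwa and M. Schwager, "Distributed conjugate gradient method via conjugate direction tracking," arXiv:2309.12235, 2023.

[2] J. Xu, S. Zhu, Y. C. Soh, and L. Xie, "Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes," in *IEEE Conference on Decision and Control*, 2015, pp. 2055–2060.

[3] A. Nedić, A. Olshevsky, W. Shi, and C. A. Uribe, "Geometrically convergent distributed optimization with uncoordinated step-sizes," arXiv:1609.05877, 2016.

[4] L. Wang, H. Wu, and H. Zhang, "Decentralized conjugate gradient and memoryless BFGS methods," arXiv:2409.07122, 2024.

[5] H. Wu and L. Wang, "A unified algorithm for nonconvex decentralized nonlinear optimization," arXiv:2511.19182, 2025.

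[6] Y. Takezawa, H. Bao, K. Niwa, R. Sato, and M. Yamada, "Momentum tracking: Momentum acceleration for decentralized deep learning on heterogeneous data," *Transactions on Machine Learning Research*, 2023.

[7] K. Huang and S. Pu, "Distributed stochastic momentum tracking with local updates: Achieving optimal communication complexities," arXiv:2510.24155, 2025.

[8] W. Fan, Y. Liao, Q. Xu, B. Guo, and S. Dian, "Stochastic momentum tracking push-pull for decentralized optimization over directed graphs," arXiv:2604.08219, 2026.

[9] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," arXiv:2007.07481, 2020.

[10] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM Journal on Optimization*, vol. 2, no. 1, pp. 21–42, 1992.

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

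[12] P. L. Combettes, "Quasi-Fejérian analysis of some optimization algorithms," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*. Elsevier, 2001, pp. 115–152.
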